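# The Price of Timescale Robustness: Optimal Mergeable and Time-Invariant Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

HiPPO-LegS compresses a history of any length into $N$ numbers without a prior on that length. We determine how much such a prior is worth. We consider scalar continuous-time inputs and linear memories that are time-invariant or, more generally, mergeable: the summary of a concatenation is computable from the summaries of its parts. For fixed smoothness $k$ and $N\to\infty$, the best guarantee that holds at all lengths $t\in[1,R]$ is

$$\|f-\tilde f\|_{L_2}\le\Big((\kappa(R)+o(1))\frac tN\Big)^k\|f^{(k)}\|_{L_2},\qquad \kappa(R)=\frac{R-\sqrt{R^2-1}+\arccos(1/R)}{\pi}.$$

The constant rises from the offline optimum $1/\pi$ at $R=1$ to the LegS constant $1/2$ at $R=\infty$. We construct a memory that attains it, and show that for finite $R$ all asymptotically optimal memories have the same limiting spectrum. With real eigenvalues, LegS cannot be improved to leading order even at one known length. The lower bounds extend to smooth nonlinear recurrent networks that start at rest and have locally Lipschitz decoders.

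## 1 Introduction

A recurrent memory has to summarize its input before it knows where the input will end. Gu, Dao, Ermon, Rudra and Ré [1] treat this as online function approximation. Their HiPPO-LegS memory projects the history on $[0,t]$ onto polynomials and has no timescale parameter. Time-invariant state space models instead fix $N$ eigenvalues in advance, which encodes a belief about the length of the input.

Both kinds of memory can summarize chunks of a sequence separately, without knowing where the chunks belong, and then merge the summaries exactly. This allows parallel evaluation and reuse of cached states. The error bounds in [1, Proposition 6] do not say how good polynomials are within this class. We would like to know (i) whether a timescale prior can improve on LegS, (ii) how quickly the gain disappears as the prior becomes vague, and (iii) which eigenvalues realize it.

We answer these questions for worst-case $L_2$ reconstruction of Sobolev signals, to leading order in $N$. The starting point is that a mergeable linear memory must use a single set of eigenvalues at all lengths (Section 2). Choosing that set is then a problem about logarithmic potentials, which has a closed-form solution (Section 3).

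(i) Knowing the length exactly improves the constant from $1/2$ to $1/\pi$. Real eigenvalues realize none of this gain.

(ii) Knowing it within a factor $R$ gives the constant $\kappa(R)=\frac12-\frac1{2\pi R}+O(R^{-3})$. With no prior, LegS is asymptotically optimal.

(iii) For finite $R$, the optimal eigenvalues lie asymptotically on the imaginary axis. Their density has a flat core, an inverse-square tail and a sharp cutoff.

Appendix A discusses earlier work. The remaining appendices contain the proofs.

## 2 Position-Free Memories

### 2.1 Problem Setup

A *memory with $N$ states* consists, for each $t>0$, of an encoder $\Phi_t$ from real signals on $[0,t]$ to $\mathbb R^N$ and a decoder $\Psi_t:\mathbb R^N\to L_2[0,t]$. All norms are in $L_2[0,t]$.

**Resolution.** Fix an integer $k\ge1$. Let $\varepsilon(t)$ be the least $\varepsilon\in[0,\infty]$ such that

$$\|f-\Psi_t\Phi_tf\|\le\varepsilon^k\|f^{(k)}\|\qquad\text{for all }f\in H^k[0,t].$$

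For $1\le R\le\infty$, the *loss over a range of lengths* is

$$E_R=\sup_{1\le t\le R}\frac{N\varepsilon(t)}{t}.$$

Rescaling time reduces any range $[T,RT]$ to this one.

**Two baselines.** At a single length, the best linear compression has $N\varepsilon(t)/t\to1/\pi$ [2]. Projection onto polynomials of degree less than $N$, where $N\ge k$, has error at most $(t/2)^k\sqrt{(N-k)!/(N+k)!}\,\|f^{(k)}\|$ [3, Theorem 3.11]. Hence LegS satisfies

$$E_\infty\le\tfrac12+O(1/N).\tag{1}$$

### 2.2 Mergeability and Time Invariance

Write $f\oplus g$ for concatenation. A memory is *mergeable* if there are maps $M_{s,t}$ such that

$$\Phi_{s+t}(f\oplus g)=M_{s,t}(\Phi_sf,\Phi_tg)\qquad\text{for all }s,t>0.$$

A memory is *linear* if each $\Phi_t$ is a bounded linear map $L_t$ on $L_2[0,t]$. Its decoders and merge maps may be arbitrary. A memory is *smooth* if its decoders and merge maps are locally Lipschitz and, for each bounded $f$,

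$$\Phi_t(\theta f)=\Phi_t(0)+\theta L_tf+o(\theta)\qquad(\theta\to0),$$

where $L_t$ is bounded and linear on $L_2[0,t]$.

**Definition 1.** A memory is *position-free* if one of the following holds.

1. It is mergeable, and it is linear or smooth.
2. Its state solves $\dot c=F(c,f)$ with $F\in C^1$, starting from a rest state $c_*$ with $F(c_*,0)=0$, and its decoders are locally Lipschitz.

The first case includes every linear time-invariant (LTI) system $\dot c=Ac+Bf$, $c(0)=0$, whose merge rule is $e^{tA}\Phi_sf+\Phi_tg$. The second allows gates and stacked layers, with $N$ counting all states. In both cases the decoder knows $t$.

**Theorem 1.** *For every position-free memory there is a multiset $\Lambda$ of at most $N$ complex numbers, independent of $t$, with the following property. Each coordinate of $L_tf$ is a linear combination of the integrals*

$$\int_0^tx^je^{-\lambda x}f(x)\,dx,\qquad\lambda\in\Lambda,\quad 0\le j<\operatorname{mult}(\lambda).$$

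We call $\Lambda$ the *eigenvalues* of the memory. For an LTI system they are the eigenvalues of $A$. LegS stores the first $N$ moments in a basis that depends on $t$. It is therefore mergeable, and its eigenvalues in this sense are all zero.

## 3 The Optimal Tradeoff

Throughout, $N\ge N_0(k)$, and $C_k$ depends only on $k$. We set $\kappa(\infty)=1/2$.

**Theorem 2 (Lower bound).** *For every $R\in[1,\infty]$, every position-free memory with $N$ states satisfies*

$$E_R\ge\kappa(R)-C_k\sqrt{\log N/N}.$$

**Theorem 3 (Construction).** *For every $R\in[1,\infty]$, there is a real LTI system with $N$ states, decoded by orthogonal projection, for which*

$$E_R\le\kappa(R)+C_k\sqrt{\log N/N}.$$

To leading order, an optimal memory therefore needs a fraction $2\kappa(R)$ of the states that LegS needs for the same guarantee.

| Range $R$ | 1 | 1.1 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
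| $\kappa(R)$ | 0.318 | 0.341 | 0.419 | 0.460 | 0.484 | 0.500 |
| States relative to LegS | 64% | 68% | 84% | 92% | 97% | 100% |

A factor of two in length, as in the sampling-rate experiment of [1], already removes more than half of the possible saving.

For the lower bound, we compare the characteristic polynomial of an arbitrary memory with that of an ideal one. The maximum principle locates a frequency $\xi$ at which their ratio is largest. This frequency determines a length $t$, and at that length we build a slowly varying signal that $L_t$ annihilates.

**Optimal spectrum.** The construction places its frequencies at the quantiles of a dilate of

$$\rho_R(y)=\frac1{2\pi}\Big(R-\sqrt{(R^2-y^{-2})_+}\Big)\mathbb 1_{|y|\le1},$$

with $R$ enlarged slightly. This shape is forced.

**Theorem 4.** *Fix $R<\infty$. If a sequence of position-free memories has $N\to\infty$ and $E_R\to\kappa(R)$, then $\frac1N\sum_{\lambda\in\Lambda}\delta_{\lambda/N}$ converges weakly to the law of $iY$, where $Y$ has density $\rho_R(\kappa(R)y)$.*

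At $R=1$ the frequencies are uniform, as in the S4D-Lin initialization [5]. For $R>1$ they are not.

**Real eigenvalues.** Without oscillating modes, even an exact prior does not help.

**Proposition 5.** *If a position-free memory has only real eigenvalues, then $N\varepsilon(t)/t\ge\frac12-C_k\sqrt{\log N/N}$ for every $t>0$.*

In particular, the constant in (1) is sharp.

**Computation.** An exponential basis can be as badly conditioned as the monomials. As with LegS, one can store orthonormal coefficients instead.

**Proposition 6.** *In orthonormal coordinates, the memory of Theorem 3 has linear merge maps of norm at most one. Its state satisfies*

$$\dot c_n=\beta_n(t)\Big(f(t)-\sum_{j<n}\beta_j(t)c_j-\tfrac12\beta_n(t)c_n\Big),$$

*where $\beta(t)$ does not depend on the input. Given $\beta(t)$, the right side takes $O(N)$ operations.*

Polynomials give $\beta_n=\sqrt{(2n+1)/t}$, and then $c/\sqrt t$ solves the LegS equation. The optimal memory differs from LegS only in this gain vector.

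**The role of position.** Theorem 2 needs its hypothesis. Let $k=1$, and store the integrals of $f$ over $N$ cells of $[0,t]$, joining adjacent cells as $t$ grows. By the Poincaré inequality, $\varepsilon(t)$ is at most the largest cell length divided by $\pi$. For infinitely many $N$, online checkpointing keeps all cells shorter than $(\ln4+o(1))t/N$ [7]. The resulting loss, about $0.441$, is below $\kappa(3)\approx0.446$. So this online memory, which uses absolute position, beats every position-free one when $R\ge3$ and $N$ is large.

## 4 Conclusion

For position-free memories, the value of a timescale prior is described to leading order by the curve $\kappa(R)$, and HiPPO-LegS sits at its endpoint. This gives a reason for using polynomials: they are asymptotically optimal when summaries must merge and the length is unknown. Our results concern continuous time and a worst-case guarantee proportional to $\|f^{(k)}\|$. They do not address discretization, training, or the cost of computing $\beta(t)$. We do not know the true order of the remainder in Theorems 2 and 3.

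## A Related Work

### A.1 Approximation Theory

**Resolution constants.** The factor $\pi/2$ between polynomial and Fourier resolution is classical; see [13]. The closest result we know is due to Adcock and Huybrechs [4]. They show that equally spaced frequencies, on an interval $R$ times shorter than their period, resolve a wave with $2R\sin(\pi/2R)$ degrees of freedom per wavelength.

In our units this is $R\sin(\pi/2R)/\pi$. It equals $0.450$ at $R=2$, against $\kappa(2)=0.419$, and its gain over $1/2$ is of order $R^{-2}$, against $R^{-1}$. Their analysis concerns one spectrum and pure waves. Ours optimizes over all complex spectra and bounds the error for all Sobolev signals. To our knowledge, the curve $\kappa$, its lower bound and the limiting spectrum are new.

**Potential theory.** Measures with a capped density, like our $\nu_t$, come from Rakhmanov's constrained equilibrium problem [14], which Kuijlaars applied to Krylov methods [15]. Locating the maximum of a weighted polynomial on the support of a measure is an idea of Mhaskar and Saff [16]. The formula in Lemma 7(a) is a form of Debye's exponent for Bessel functions. Theorem 1 adapts the classical description of finite-dimensional translation-invariant spaces [17].

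### A.2 Memory in Machine Learning

Later versions of HiPPO add other bases [8] and multiscale states [9]. Optimal decay rates and state sizes have been studied for approximating long-memory kernels [10, 11], which is a different objective from reconstructing the input. Benefits of complex eigenvalues for the conditioning of reconstruction appear in [12]. Proposition 5 places no condition on the conditioning.

Mergeable summaries were formalized in [6]. Our notion is stricter, since the merged state must equal the state of the concatenated signal.

## B Technical Preliminaries

For a density $\nu$ on $\mathbb R$, write $U^\nu(z)=\int\log|z-y|\,\nu(y)\,dy$. Our densities are bounded and $O(y^{-2})$, so their potentials are continuous on $\mathbb C$. For $f$ on $[0,t]$, write $\hat f(z)=\int_0^tf(x)e^{-izx}dx$. We also use

$$0\le\kappa'(R)=\frac{1-\sqrt{1-R^{-2}}}{\pi}\le\frac1{\pi R^2}.\tag{2}$$

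### B.1 The Extremal Measures

Fix $\Omega>0$ and $1\le t\le R<\infty$. Define

$$\sigma_t(x)=\frac{t-\sqrt{(t^2-\Omega^2/x^2)_+}}{2\pi},\qquad\mu=\sigma_R\mathbb 1_{[-\Omega,\Omega]},\qquad\nu_t=\mu+\sigma_t-\sigma_R.$$

Thus $\mu(x)=\rho_R(x/\Omega)$ and $\nu_R=\mu$.

**Lemma 7.**

*(a) The mass of $\sigma_t$ is $\Omega/2$. For real $x\ne0$,*

$$U^{\sigma_t}(x)=\frac\Omega2\log|x|+\frac12\int_t^\infty\sqrt{(\Omega^2-s^2x^2)_+}\,\frac{ds}s.$$

*(b) Both $\mu$ and $\nu_t$ have mass $\kappa(R)\Omega$. Moreover $0\le\nu_t\le\sigma_t\le\frac1{2\pi}\min(t,\Omega^2/x^2)$, and $\nu_t=t/2\pi$ on $[-\Omega/t,\Omega/t]$.*

*(c) On the real line, $U^{\nu_t}=U^\mu+u_t$, where*

$$u_t(x)=\frac12\int_t^R\sqrt{(\Omega^2-s^2x^2)_+}\,\frac{ds}s\ge0.$$

*In particular, $u_t(x)=0$ if $|x|\ge\Omega/t$ or $t=R$.*

*Proof.* (a) On the upper half-plane put

$$H(z)=\frac i2\Big(\frac{\sqrt{t^2z^2-\Omega^2}}z-t\Big)+\frac\Omega{2z},$$

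with the root asymptotic to $tz$. The root equals $i\Omega$ at zero, so the pole there cancels. Thus $H$ is bounded and continuous up to $\mathbb R$. It has $\operatorname{Im}H=-\pi\sigma_t$ on $\mathbb R$, and $H\sim\Omega/2z$ at infinity. Hence $H(z)=\int\sigma_t(y)(z-y)^{-1}dy$, and the mass is $\Omega/2$. Taking real parts gives

$$\frac d{dx}U^{\sigma_t}(x)=\frac{\Omega-\sqrt{(\Omega^2-t^2x^2)_+}}{2x}.$$

The claimed formula has the same derivative, as the substitution $y=s|x|$ shows. Both sides equal $\frac\Omega2\log|x|+o(1)$ at infinity, so they agree.

(b) The mass of $\mu$ is

$$\frac\Omega\pi\Big(R-\int_1^R\sqrt{1-y^{-2}}\,dy\Big)=\kappa(R)\Omega,$$

and $\sigma_t-\sigma_R$ has mass zero. On $[-\Omega,\Omega]$ we have $\nu_t=\sigma_t$. Outside it, $\nu_t=\sigma_t-\sigma_R\ge0$, because $s-\sqrt{s^2-\Omega^2/x^2}$ decreases for $s\ge1$. The upper bounds follow from $t-\sqrt{(t^2-y)_+}\le\min(t,y/t)$ for $y\ge0$.

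(c) Subtract the formulas in (a) for $t$ and $R$. The case $x=0$ follows by continuity. ∎

### B.2 Discretization of a Potential

For large $\Omega$ and $1\le t\le\Omega$, call a density $\nu$ *$t$-admissible* if $0\le\nu(x)\le\min(t/2\pi,\Omega^2/x^2)$.

**Lemma 8.** *Let $\nu$ be $t$-admissible and $h=2\pi/t$. Let $X\subset I=[-2\Omega^2,2\Omega^2]$ be finite, and suppose that $D(y)=\#(X\cap(-\infty,y])-\int_{-\infty}^y\nu$ satisfies $|D|\le5$. Then for real $|x|\le3\Omega^2$,*

$$\sum_{y\in X}\log|x-y+ih|=U^\nu(x)+O(\log\Omega),$$

*with an absolute implied constant.*

*Proof.* Put $g(y)=\log|x-y+ih|$. On $I$, this function is $O(\log\Omega)$ and has at most two monotone pieces. Integration by parts against $D$ gives $\sum_Xg=\int_Ig\nu+O(\log\Omega)$.

Outside $I$ we have $|g(y)|=O(\log|y|)$ and $\nu\le\Omega^2/y^2$. This region therefore contributes $O(\log\Omega)$ to $\int g\nu$. Finally,

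$$0\le\int g\nu-U^\nu(x)\le\frac1h\int_{\mathbb R}\frac12\log(1+h^2/y^2)\,dy=\pi.\qquad∎$$

## C Structure of Position-Free Memories

*Proof of Theorem 1.* In case 2 of Definition 1, differentiating the ODE with respect to the input amplitude gives $L_tf=\int_0^te^{(t-x)A}Bf(x)\,dx$. Here $A=\partial_cF(c_*,0)$ and $B=\partial_fF(c_*,0)$. Take $\Lambda$ to be the spectrum of $A$.

Now assume mergeability. Let $V_t\subset L_2[0,t]$ be the span of the $N$ functions that represent the coordinates of $L_t$.

**Restriction.** If $f$ is bounded and $L_sf=0$, then $L_{s+t}(f\oplus0)=0$. For a linear memory this holds because $f$ and $0$ have the same state. For a smooth memory, the states of $\theta f$ and $0$ differ by $o(\theta)$, and the Lipschitz merge map preserves this estimate. The same argument applies to $0\oplus f$.

A functional that vanishes on the common kernel of finitely many functionals lies in their span. Applying this at both ends of an interval shows that

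$$v(a+\cdot)|_{[0,\ell]}\in V_\ell\qquad\text{whenever }v\in V_t\text{ and }0\le a\le t-\ell.\tag{3}$$

**Exponential polynomials.** Fix $v\in V_t$, $0<\ell<t$ and $0<a<t-\ell$. Let $w$ be a sufficiently fine mollification of $v$. Since $V_\ell$ is closed, averaging (3) and differentiating in $a$ shows that $w^{(j)}(a+\cdot)|_{[0,\ell]}\in V_\ell$ for all $j$.

The first $N+1$ of these derivatives are linearly dependent, so $w$ is an exponential polynomial on $[a,a+\ell]$. The exponential polynomials in $V_\ell$ form a closed subspace, since $V_\ell$ has finite dimension. Letting the mollification shrink shows that $v$ is also one on $[a,a+\ell]$. These intervals overlap, so $v$ is a single exponential polynomial. We extend it to $\mathbb R$.

**A common spectrum.** Take finitely many $v_i\in V_{t_i}$, and let $\ell<\frac12\min_it_i$. By analyticity, their translates by $a\in[0,\ell]$ span all their translates. Restriction to $[0,\ell]$ is injective on this span, and by (3) it maps into $V_\ell$. So the span has dimension at most $N$.

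Consequently, all translates of all elements of $\bigcup_tV_t$ span a space of dimension at most $N$. This space is invariant under differentiation. Let $\Lambda$ be the spectrum of $-d/dx$ on it. ∎

From now on, put $q(z)=\prod_{\lambda\in\Lambda}(z+i\lambda)$.

**Lemma 9.** *For a position-free memory, every smooth complex-valued $f$ on $[0,t]$ such that $\hat f/q$ is entire satisfies $\|f\|\le\varepsilon(t)^k\|f^{(k)}\|$, provided $\varepsilon(t)<\infty$.*

*Proof.* The integrals in Theorem 1 are multiples of $\hat f^{(j)}(-i\lambda)$, so they vanish. Since $L_t$ is real, it annihilates both $\operatorname{Re}f$ and $\operatorname{Im}f$. Let $g$ be either one.

The guarantee at the zero signal gives $\Psi_t\Phi_t0=0$. Hence $\Psi_t\Phi_t(\theta g)$ is zero for a linear memory and $o(\theta)$ in the other cases. Apply the guarantee to $\theta g$, divide by $\theta$, and let $\theta\downarrow0$. Then add the squared inequalities for the two parts. ∎

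## D Lower Bounds

### D.1 A Signal That the Memory Misses

**Lemma 10.** *There is an absolute constant $K$ such that the following holds for $\Omega\ge\Omega_*(k)$. Let $1\le t\le\Omega$, and let $\nu$ be $t$-admissible with mass at least $N+3$. Let $m\ge K\sqrt{\Omega\log\Omega}$. Suppose that a real $\xi$ satisfies $0<|\xi|\le\Omega$, $q(\xi)\ne0$, and*

$$|q(x)|e^{-U^\nu(x)}\le|\xi/x|^m\,|q(\xi)|e^{-U^\nu(\xi)}\qquad\text{for all real }|x|\ge|\xi|.\tag{4}$$

*Then $\varepsilon(t)\ge\dfrac1{(1+2\delta)|\xi|}$, where $\delta=\sqrt{\log\Omega/\Omega}$.*

*Proof.* **Frequencies.** Put $h=2\pi/t$, and let $G$ be the distribution function of $\nu\mathbb 1_{[-\Omega^2,\Omega^2]}$. This truncation removes mass at most $2$. Define

$$X=\{\xi\}\cup\{x\in\xi+h\mathbb Z:\ \lfloor G(x)\rfloor>\lfloor G(x-h)\rfloor\}.$$

Since $G(x)-G(x-h)\le1$, the second set has exactly $\lfloor G(x)\rfloor$ elements up to each lattice point $x$. Hence $X$ satisfies the hypotheses of Lemma 8, and $N<|X|\le\Omega^3$.

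For $x\in X$, the lattice spacing gives

$$0\le\sum_{y\in X\setminus\{x\}}\big(\log|x-y+ih|-\log|x-y|\big)\le\sum_{j\ge1}j^{-2}.$$

The term $y=x$ in Lemma 8 is $\log h=O(\log\Omega)$. Therefore

$$\sum_{y\in X\setminus\{x\}}\log|x-y|=U^\nu(x)+O(\log\Omega).\tag{5}$$

**The signal.** Set

$$a_x=\frac{q(x)}{\prod_{y\in X\setminus\{x\}}(x-y)},\qquad f(s)=\sum_{x\in X}a_xe^{ixs}\quad(0\le s\le t).$$

Every $x\in X$ has $e^{ixt}=e^{i\xi t}$. Since $\deg q<|X|$, partial fractions give

$$\hat f(z)=i\big(e^{i(\xi-z)t}-1\big)\sum_{x\in X}\frac{a_x}{z-x}=i\,q(z)\,\frac{e^{i(\xi-z)t}-1}{\prod_{x\in X}(z-x)}.$$

The last quotient is entire, so Lemma 9 applies to $f$.

**Its smoothness.** By (4) and (5), there is an absolute constant $C$ such that $|a_x|\le\Omega^C|\xi/x|^m|a_\xi|$ for $|x|\ge|\xi|$. Also $a_\xi\ne0$. The exponentials $e^{ixs}$, $x\in X$, are orthogonal on $[0,t]$ and have equal norms. Splitting the sum at $|x|=(1+\delta)|\xi|$ gives

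$$\frac{\|f^{(k)}\|^2}{\|f\|^2}=\frac{\sum|a_x|^2|x|^{2k}}{\sum|a_x|^2}\le|\xi|^{2k}\Big((1+\delta)^{2k}+\Omega^{2C+3}(1+\delta)^{-2(m-k)}\Big).$$

Take $K=2C+5$. Then $(1+\delta)^{2(m-k)}\ge e^{\delta(m-k)}\ge e^{-k}\Omega^K$, so the second term is at most $\delta$ for large $\Omega$. Thus $\|f^{(k)}\|\le((1+2\delta)|\xi|)^k\|f\|$, and Lemma 9 finishes the proof. ∎

### D.2 Arbitrary Eigenvalues

*Proof of Theorem 2.* If $R>N$, then $E_R\ge E_N$, and $\kappa(R)-\kappa(N)\le1/(\pi N)$ by (2). So assume $R\le N$. Put

$$m=\lceil3K\sqrt{N\log N}\rceil,\qquad\Omega=\frac{N+m}{\kappa(R)}.$$

For large $N$ we have $2N\le\Omega\le4N$ and $m\ge K\sqrt{\Omega\log\Omega}$. The measure $\mu$ has mass $N+m$. Consider

$$v(z)=\log|z^mq(z)|-U^\mu(z).$$

This function is upper semicontinuous on $\mathbb C$ and subharmonic off $[-\Omega,\Omega]$. It is bounded above near infinity because $\deg q\le N$. By the maximum principle, it attains its maximum over $\mathbb C$ at some $\xi\in[-\Omega,\Omega]$. The maximum is finite, so $\xi\ne0$ and $q(\xi)\ne0$.

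Choose the length

$$t=\min(R,\Omega/|\xi|)\in[1,R].$$

Lemma 7(c) gives $u_t(\xi)=0$ and $u_t\ge0$. So for real $x\ne0$,

$$|q(x)|e^{-U^{\nu_t}(x)}=|x|^{-m}e^{v(x)-u_t(x)}\le|x|^{-m}e^{v(\xi)}=|\xi/x|^m|q(\xi)|e^{-U^{\nu_t}(\xi)}.$$

This is (4) for $\nu_t$, which is $t$-admissible by Lemma 7(b). Since $t|\xi|\le\Omega$, Lemma 10 yields

$$E_R\ge\frac{N\varepsilon(t)}t\ge\frac N{(1+2\delta)\Omega}=\frac{\kappa(R)}{(1+2\delta)(1+m/N)}.\qquad∎$$

### D.3 Real Eigenvalues

*Proof of Proposition 5.* Rescale time so that $t=1$. Take $m$ as above, and put $\Omega=2(N+m)$, $\nu=\sigma_1$ and $\xi=\Omega$. By Lemma 7(a), $\nu$ has mass $N+m$, and $U^\nu(x)=(N+m)\log|x|$ for $|x|\ge\Omega$.

Since the eigenvalues are real, $|q(x)|=\prod_\lambda\sqrt{x^2+\lambda^2}$. Hence $|q(x)|/|x|^N$ is nonincreasing in $|x|$, and (4) holds. Lemma 10 gives $N\varepsilon(1)\ge N/((1+2\delta)\Omega)$. ∎

## E Derivation of the Optimal Memory

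*Proof of Theorem 3.* If $R>N$, use the first $N$ moments, which form a nilpotent LTI system. The claim then follows from (1) and (2). Assume $R\le N$.

**Eigenvalues.** Put

$$\delta=\sqrt{\log N/N},\qquad R'=(1+\delta)R,\qquad n=N-k,\qquad\Omega=n/\kappa(R').$$

Define $\mu,\nu_t,u_t$ with $R'$ in place of $R$. Then $\mu$ has mass $n$, and $R'\le\Omega$ for large $N$. Choose $y_1,\dots,y_n$ so that $\int_{-\infty}^{y_j}\mu=j-\frac12$, and set $h=2\pi/R'$.

The system has a nilpotent Jordan block of size $k$ and the simple eigenvalues

$$\lambda_j=-h+iy_j.$$

These are closed under conjugation, so there is a real controllable realization. Its state determines the orthogonal projection $\Pi_t$ onto the real functions in the span of $1,x,\dots,x^{k-1}$ and the $e^{-\lambda_jx}$.

Put $p(z)=\prod_j(z-y_j-ih)$. We claim that

$$\log|p(x)|=U^\mu(x)+O(\log\Omega)\qquad\text{for all real }x.\tag{6}$$

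For $|x|\le3\Omega^2$ this is Lemma 8. For larger $|x|$, both $\log|p(x)|$ and $U^\mu(x)$ equal $n\log|x|+O(1)$.

**The residual.** Fix $t\in[1,R]$ and $f\in H^k[0,t]$. Let $r=f-\Pi_tf$, which we may assume is nonzero. Let $g$ be the $k$-fold antiderivative of $r$ with zero initial values.

Since $r$ is orthogonal to polynomials of degree less than $k$, the functions $g,\dots,g^{(k-1)}$ also vanish at $t$. Integration by parts gives $\hat r(z)=(iz)^k\hat g(z)$ and

$$\|r\|^2=\langle f,r\rangle\le\|f^{(k)}\|\,\|g\|.\tag{7}$$

Orthogonality to the exponentials gives $\hat r(y_j+ih)=0$. These points are nonzero, so $\hat g/p$ is entire.

**Low frequencies are absent.** Put $b=\Omega/t$ and $\mathcal D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge b\}$. Define

$$w(z)=\log\Big|\frac{e^{izt/2}\hat g(z)}{p(z)}\Big|+U^{\nu_t}(z)-\frac t2|\operatorname{Im}z|.$$

The Laplacian of $\frac t2|\operatorname{Im}z|$ is $t\,dx$ on the real line, and that of $U^{\nu_t}$ is $2\pi\nu_t\,dx$. They cancel on $(-b,b)$ by Lemma 7(b). Hence $w$ is subharmonic in $\mathcal D$, and it is upper semicontinuous on $\mathbb C$.

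It is also bounded above. Indeed, $\deg p=n$, and

$$|e^{izt/2}\hat g(z)|\le\sqrt t\,\|g\|\,e^{t|\operatorname{Im}z|/2},\qquad U^{\nu_t}(z)\le n\log(1+|z|)+\text{const}.$$

On the two boundary rays $u_t=0$, so (6) gives $w\le\log\|g\|+O(\log\Omega)$ there. For subharmonic functions bounded above, the maximum principle permits one exceptional boundary point, here infinity [18, Theorem 3.6.9]. So the same bound holds throughout $\mathcal D$. Using (6) and Lemma 7(c) once more,

$$|\hat g(x)|\le\Omega^Ce^{-u_t(x)}\|g\|\qquad(|x|<b),$$

with $C$ absolute.

Let $b'=b/(1+\delta)^2$. For $|x|\le b'$, restrict the integral defining $u_t$ to $[t,(1+\delta)t]\subset[t,R']$. For large $N$ this gives

$$u_t(x)\ge\frac\Omega2\log(1+\delta)\sqrt{1-(1+\delta)^{-2}}\ge\frac{\Omega\delta^{3/2}}4\ge\frac{N^{1/4}}4.$$

Therefore $\frac1{2\pi}\int_{|x|\le b'}|\hat g|^2\le\delta\|g\|^2$ for large $N$.

**Error bound.** By Plancherel's identity,

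$$(1-\delta)\|g\|^2\le\frac1{2\pi}\int_{|x|>b'}\frac{|\hat r(x)|^2}{x^{2k}}\,dx\le(b')^{-2k}\|r\|^2.$$

Together with (7), this gives

$$\varepsilon(t)\le(1+O(\delta))\frac t\Omega=(1+O(\delta))\frac{\kappa(R')\,t}{N-k}.$$

Finally, $\kappa(R')\le\kappa(R)+\delta$ by (2). ∎

*Proof of Proposition 6.* The approximation space is translation invariant. Hence $\Pi_{s+t}(f\oplus g)=\Pi_{s+t}(\Pi_sf\oplus\Pi_tg)$. In orthonormal coordinates, merging is thus an isometric embedding followed by an orthogonal projection.

For the dynamics we use the standard derivative of a Cholesky factor. Let $\psi(x)\in\mathbb R^N$ list a fixed real basis of the space, and write $\int_0^t\psi\psi^\top=SS^\top$ with $S=S(t)$ lower triangular. Put $c=S^{-1}\int_0^t\psi f$ and $\beta=S^{-1}\psi(t)$. Differentiation gives

$$S^{-1}\dot S+(S^{-1}\dot S)^\top=\beta\beta^\top,\qquad\dot c=-S^{-1}\dot S\,c+\beta f.$$

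So $S^{-1}\dot S$ is the lower triangle of $\beta\beta^\top$ with its diagonal halved. This is the stated equation, and one prefix sum evaluates it. ∎

## F Uniqueness of the Limiting Spectrum

*Proof of Theorem 4.* Write $\kappa=\kappa(R)$, $\Omega_0=N/\kappa$, $P=U^{\rho_R}$ and $J=[2,3]$. Define the subharmonic functions

$$w_N(z)=\Omega_0^{-1}\log|q_N(\Omega_0z)|-\alpha_N,$$

where $\alpha_N$ is chosen so that $\max_{\mathbb C}(w_N-P)=0$. As in Appendix D.2, this maximum is attained in $[-1,1]$.

**Step 1: $\max_J(w_N-P)\to0$.** Suppose instead that this quantity is at most $-3\gamma<0$ along a subsequence. Choose $r_0\in(0,1)$ so that $P$ oscillates by at most $\gamma$ on $|z|\le r_0$. There are points $z_N$ with

$$r_0\le|z_N|\le1,\qquad(w_N-P)(z_N)\ge-\gamma.$$

Indeed, a maximizer of $w_N-P$ will do if its modulus is at least $r_0$. Otherwise apply the maximum principle to $w_N$ on the disc $|z|\le r_0$.

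For small $\eta>0$, put

$$\Omega=(1-\eta)\Omega_0,\qquad\tau=2\kappa\eta\,\mathbb 1_{\Omega_0J},\qquad m=\lfloor\eta N\rfloor.$$

Define $\mu$ and $\nu_t$ with this $\Omega$. Then $\mu+\tau$ has mass $(1+\eta)N\ge N+m$. Consequently

$$v(z)=\log|z^mq_N(z)|-U^{\mu+\tau}(z)$$

attains its maximum on $[-\Omega,\Omega]\cup\Omega_0J$.

On $r_0\le|z|\le3$, the function $\Omega_0^{-1}v(\Omega_0z)$ equals $w_N(z)-P(z)$, plus a constant, plus an error. This error tends to zero with $\eta$, uniformly in $z$ and $N$. Fix $\eta$ so that it is below $\gamma/2$. Then $v(\Omega_0z_N)>\max_{\Omega_0J}v$, so the maximum of $v$ is attained in $[-\Omega,\Omega]$.

On $\Omega_0J$, Lemma 7(b) gives $\nu_t\le\Omega^2/(2\pi x^2)\le1/(8\pi)$. So if $\eta$ is small enough, $\nu_t+\tau$ is $t$-admissible for every $t\in[1,R]$. The proof of Theorem 2 now applies with $\mu+\tau$ and $\nu_t+\tau$ in place of $\mu$ and $\nu_t$. It gives

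$$E_R\ge(1-o(1))\frac N\Omega=(1-o(1))\frac\kappa{1-\eta},$$

which contradicts $E_R\to\kappa$.

**Step 2: identifying the limit.** We use the following compactness theorem [19, Theorem 4.1.9]. A sequence of subharmonic functions on $\mathbb C$ that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $w$. In the second case,

$$\limsup\,\max_J(w_N-P)\le\max_J(w-P)$$

along that subsequence, for any compact $J$ and continuous $P$.

Step 1 excludes the first case for every subsequence. So any subsequence has a further limit $w\le P$ with $\max_J(w-P)=0$. The function $w-P$ is subharmonic on the connected set $\mathbb C\setminus[-1,1]$ and attains its maximum there. It therefore vanishes on that set.

Hence $w_N\to P$ in $L^1_{\rm loc}$. Taking Laplacians shows that $\Omega_0^{-1}\sum_\lambda\delta_{-i\lambda/\Omega_0}$ converges vaguely to $\rho_R(y)\,dy$. These measures have mass at most $\kappa$, which is the mass of the limit, so they converge weakly. Substituting $\Omega_0=N/\kappa$ proves the theorem. ∎
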